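\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}
\title{Bridge Regression Has No Closed-Form Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ridge regression can be solved explicitly, and a similar solution has been sought for bridge regression, whose penalty is $\sum_j|\alpha_j|^k$. We prove that none exists, apart from a short list of exceptions. For over-determined systems with $D\geq3$ coefficients, an analytic separable penalty has an elementary estimator only if it is at most quadratic. If the derivative of the penalty is algebraic of degree $m$, the estimator has Galois group $S_{m^D}$. If it is transcendental, the estimator cannot be composed from algebraic functions and arbitrary analytic functions of fewer than $D$ variables. For irrational $k$, the number of variables needed is exactly $D(D+3)/2-1$, which settles the analogue of Hilbert's thirteenth problem for this estimator. Corresponding results are proved for bridge regression on under-determined systems.
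\end{abstract}
\end{frontmatter}

\section{Introduction}

Penalized least squares stabilizes a regression when the features are collinear or the samples are few. The {\em ridge} estimator \cite{Hoerl} uses a quadratic penalty and is obtained from one linear system. The {\em lasso} \cite{Tibshirani} also reduces to a linear system once its sign pattern is known. The {\em bridge} estimator \cite{Frank} connects the two through the penalty $\sum_j|\alpha_j|^k$, and is computed by iteration \cite{Fu,Fan,Adil,Ene}.

Toh, Molteni and Lin \cite{Toh}, continuing \cite{Stretchy}, set out to replace the iteration by an analytic solution. For over-determined systems they obtain a fixed-point equation, and for under-determined systems they propose a formula made of matrix inverses and elementwise powers. That formula is not exact, as Section~\ref{sec_cases} shows. The question behind their work remains: can any finite formula give the bridge estimator? It is often said that non-quadratic penalties admit no closed form, but we know of no proof. A satisfactory answer must also deal with special functions, since an algorithm may apply a proximal map, a reweighting rule or a line search as readily as a square root.

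This work makes the following contributions:
\begin{itemize}
\item For every analytic separable penalty with a transcendental derivative, the estimator of $D$ coefficients is not a finite composition of algebraic functions and analytic functions of fewer than $D$ variables (Theorem~\ref{thm_trans}).
\item For every penalty with an algebraic derivative, we compute the Galois group of the estimator (Theorem~\ref{thm_alg}). Together, the two results show that for $D\geq3$ only quadratic penalties have elementary solutions.
\item For bridge regression with $k>1$ and $D\geq2$, we determine all exponents and dimensions that have an elementary solution, in both primal and dual form (Corollaries~\ref{cor_primal} and~\ref{cor_dual}).
\item For irrational $k$, special functions can remove only one parameter from the primal problem, namely its scale, and at most two from the dual problem (Theorem~\ref{thm_sharp}). For formulas of any fixed length, this holds for all but finitely many real $k>1$ (Theorem~\ref{thm_finite}).
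\end{itemize}
These results hold on every open set of data, however small, and use no complexity assumption. They also give natural explicit functions that cannot be built from analytic functions of few variables, which is the subject of Hilbert's thirteenth problem.

\section{Preliminaries}\label{sec_prelim}

Let $X$ be an $M\times D$ regressor matrix and $y$ the response. In the {\em primal form}, $M\geq D$ and we minimize $\|y-X\alpha\|^2+\lambda\sum_jf(\alpha_j)$ with $\lambda>0$ fixed. With $\psi=f'$, $G=2X^TX/\lambda$ and $b=2X^Ty/\lambda$, the stationarity equation is
\begin{equation}\label{eq_primal}
v+G\alpha=b,\qquad v_j=\psi(\alpha_j).
\end{equation}
Throughout, $\psi$ is analytic on an interval $J$, and the {\em estimator} $\alpha$ is an analytic solution of \eqref{eq_primal}, with entries in $J$, on a connected open set of data. Differentiating shows that $H=G+\diag(\psi'(\alpha_j))$ is invertible, that $(G,\alpha)$ can replace $(G,b)$ as local coordinates, and that
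\begin{equation}\label{eq_deriv}
\partial\alpha=H^{-1}\bigl(\partial b-(\partial G)\alpha\bigr)
\end{equation}
for every derivative $\partial$ with respect to the data.

For bridge regression we take $f(x)=|x|^k/k$ with $k>1$, and put $\theta=k-1$. In the {\em dual form}, $M<D$ and we minimize $\sum_j|\alpha_j|^k$ subject to $X\alpha=y$. The optimality conditions are
\begin{equation}\label{eq_dual}
X\alpha=y,\qquad v\perp\ker X,\qquad v_j=\psi(\alpha_j).
\end{equation}
In both forms the bridge minimizer is analytic and has no zero entry on a dense open set of data. After changing the signs of some columns of $X$, we may therefore take $J=(0,\infty)$ and $\psi(x)=x^\theta$.

A {\em formula} for $\alpha$ is a finite list of complex-valued analytic functions on some nonempty connected open set of data. The list includes $\alpha_1,\dots,\alpha_D$, and each term is one of the following:
\begin{enumerate}
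\item[(i)] a constant, an input, or an arithmetic operation on earlier terms;
\item[(ii)] a root of a monic polynomial whose coefficients are earlier terms;
\item[(iii)] $g(u_1,\dots,u_r)$, where the $u_i$ are earlier terms and $g$ is any function holomorphic near their values.
\end{enumerate}
Its {\em arity} is the largest $r$ used in (iii). It is {\em elementary} if it uses only arithmetic, $\exp$ and $\log$. Elementary formulas include matrix inverses, radicals and real powers. Sign tests, thresholds and absolute values add no power, because we can shrink the open set until each test has a fixed outcome. Complex conjugates can be computed by appending the conjugate formula.

We remove redundant inputs first. In the primal form, fix the orthonormal factor of $X=QR$ and the component of $y$ orthogonal to it. Then $(X,y)$ is obtained from $(G,b)$ by arithmetic and square roots. In the dual form, fix the first $M$ columns of $X$ and multiply the constraints by their inverse. Hence we may take as inputs
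\begin{equation}\label{eq_n}
\begin{array}{lll}
t=(G,b), & n=D(D+3)/2 & \text{(primal form)},\\[1mm]
t=(Z,y)\ \text{with}\ X=[I\ \ Z], & n=M(D-M+1) & \text{(dual form)},
\end{array}
\end{equation}
where $n$ is the number of inputs. All terms extend holomorphically to a connected open set $U\subset\C^n$. We write $\cM$ for the field of meromorphic functions on $U$. Orthogonality always refers to a bilinear form, and products and quotients of vectors are taken elementwise unless a transpose is shown.

For one coefficient, explicit solutions are known for several exponents, including $k=4/3,3/2,3,4$ \cite{Chaux}. Bajaj \cite{Bajaj} used Galois theory to show that the Fermat--Weber problem is not solvable by radicals. Algebraic degrees of $p$-norm minimization for integer $p$ are studied in \cite{Kubjas}. Esterov \cite{Esterov} determined which sparse polynomial systems with independent general coefficients are solvable by radicals. The coefficients in \eqref{eq_primal} and \eqref{eq_dual} are tied by symmetry or orthogonality, so we compute the groups directly by the method of Harris \cite{Harris}.

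Less is known about formulas with special functions; see \cite{Vitushkin} for a survey. The Kolmogorov--Arnold theorem represents every continuous function on a cube by addition and continuous functions of one variable, so some regularity must be required in (iii). Hilbert showed by counting that some analytic functions have no analytic representation in fewer variables. Ostrowski \cite{Ostrowski} proved that $\sum_jx^j/j^y$ has no formula of arity one, because it satisfies no algebraic partial differential equation. That method cannot treat the bridge estimator, which does satisfy such equations. Stepanova \cite{Stepanova} constructed differentially algebraic functions that are not compositions of addition and analytic functions of one variable.

We use two classical results.
\begin{itemize}
\item[(AR)] (Ax \cite{Ax}, Rosenlicht \cite[Proposition~4]{Rosenlicht}.) Let $F\subset E$ be fields of characteristic zero, let $\kappa_l\in F$ be linearly independent over $\Q$, and let $h_l\in E$ be nonzero. If $\sum_l\kappa_l\,dh_l/h_l=0$ in the module of differentials $\Omega_{E/F}$, then every $h_l$ is algebraic over $F$.
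\item[(BM)] (Bochner and Martin \cite[Chapter~IX]{BM}.) A holomorphic function on a polydisc that is algebraic in each variable separately is algebraic.
\end{itemize}

\section{Unsolvability of Bridge Regression}

In this section, we first translate formulas into towers of fields. We then treat the primal form for a general penalty, the dual form, and the exact arity.

\subsection{The fields generated by a formula}

Let $\cE$ be a field of characteristic zero with commuting derivations $\partial_1,\dots,\partial_n$, field of constants $C$, and elements $t_j$ with $\partial_it_j=\delta_{ij}$. The main examples are $\cM$ and its algebraic closure, where $C=\C$. Call a subfield {\em differential} if it contains $C(t)$ and is stable under all $\partial_i$. An algebraic extension of a differential subfield is differential. The first lemma describes steps of type (iii); its last assertion is standard \cite{Kolchin}.

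\begin{lemma}\label{lem_fields}
Let $F$ be differential and $u_1,\dots,u_r\in F$. Let $\Delta$ be the space of $F$-linear combinations of the $\partial_i$ that annihilate every $u_l$, and let $K=\{h\in\cE:\Delta h=0\}$. Then $\dim_F\Delta\geq n-r$, the compositum $FK$ is differential, and $K$ contains every element whose gradient lies in the span of the gradients of the $u_l$. Every differential field $E\supset F$ is linearly disjoint from $K$ over $E\cap K$.
\end{lemma}
\begin{proof}
The first and third assertions are immediate. We may assume that the $u_l$ have independent gradients. Choose $F$-linear combinations $\delta_l$ of the $\partial_i$ that are dual to the $u_l$. Together with $\Delta$, they span all the $\partial_i$ over $F$. For $\partial\in\Delta$ we have $[\partial,\delta_l]\in\Delta$, so $\delta_lK\subset K$. Hence $FK$ is differential.

Given elements of $K$ that are dependent over $E$, take a shortest relation among them with one coefficient equal to $1$. Applying $\partial\in\Delta$ gives a shorter relation, which must be trivial. So the coefficients lie in $E\cap K$.
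\end{proof}

By the chain rule, $K$ contains every term $g(u_1,\dots,u_r)$. The next lemma is also classical; see \cite{Khovanskii}.

\begin{lemma}\label{lem_ritt}
Suppose that $\C(t,\alpha)$ has degree $N\geq5$ over $\C(t)$ and that its normal closure has Galois group $S_N$. Then $\alpha$ has no elementary formula, even if roots of polynomials of degree less than $N$ are allowed.
\end{lemma}
\begin{proof}
The terms generate a tower of differential fields. If an exponential or a logarithm is algebraic over the preceding field, its conjugates differ from it by constant factors or by additive constants. So each step is purely transcendental, or has a normal closure whose group $\Gamma$ is abelian or has order at most $(N-1)!$.

Follow the Galois group of the minimal polynomial of a primitive element of $\C(t,\alpha)$ up the tower. A transcendental step leaves it unchanged. Passing to the normal closure of an algebraic step replaces it by a normal subgroup, and the quotient is a quotient of $\Gamma$. Since $A_N$ is simple, nonabelian and larger than $(N-1)!$, the group always contains $A_N$. The polynomial therefore stays irreducible.
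\end{proof}

The Galois group of a generically finite map equals its monodromy group \cite{Harris}. A {\em fold} is a smooth point at which the map has multiplicity two.

\begin{lemma}\label{lem_mono}
Let $\pi:\cV\to T$ be a proper map of degree $N$ between irreducible complex varieties of equal dimension. Let $T$ be smooth, and let $\cV$ be smooth outside a closed set $\Sigma$ of codimension at least two. Suppose that
\begin{enumerate}
\item[(a)] exactly one irreducible family of ordered pairs of distinct points in a common fibre dominates $T$;
\item[(b)] there is a fold outside $\Sigma$ such that, for every critical point near it, no other point of the same fibre outside $\Sigma$ has the same image of $d\pi$.
\end{enumerate}
Then the monodromy group is $S_N$.
\end{lemma}
\begin{proof}
By (a), the group is doubly transitive. The critical values near the fold fill an open piece of a hypersurface $T'$. Over a general point of $T'$ the fibre is finite and avoids $\Sigma$, and the reduced preimage of $T'$ maps locally isomorphically to $T'$. At each critical point of this fibre, the image of $d\pi$ is therefore the tangent space of $T'$. By (b), there is only one such point, and it is a fold. A small loop around $T'$ acts as a transposition. A doubly transitive group containing a transposition is $S_N$.
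\end{proof}

\subsection{Penalized regression in primal form}

We repeatedly use the fact that, for $w\neq0$, the map $G\mapsto Gw$ from symmetric matrices to $\C^D$ is onto.

\begin{thm}\label{thm_alg}
Suppose that the graph of $\psi$ lies on an irreducible algebraic curve of degree $m\geq2$. Then $\C(t,\alpha)$ has degree $N=m^D$ over $\C(t)$, with Galois group $S_N$.
\end{thm}
\begin{proof}
Let $\widetilde\Gamma$ be the normalization of the affine curve, and let $\Phi$ be the leading homogeneous part of its equation. Let $T_0$ be the set of symmetric $G$ for which the equations $\Phi(\alpha_j,-(G\alpha)_j)=0$, $j\leq D$, force $\alpha=0$. This set is Zariski open, and it contains all diagonal matrices whose diagonal entries avoid a finite set. Consider
\[
\pi:\widetilde\Gamma^D\times T_0\to T_0\times\C^D,\qquad
\bigl((\alpha_j,v_j)_j,G\bigr)\mapsto(G,v+G\alpha).
\]
There are no solutions at infinity, so $\pi$ is proper. For diagonal $G$ the equations decouple into $D$ intersections of the curve with a line. Thus $\pi$ has degree $m^D$.

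In a general fibre all the points $(\alpha_j,v_j)$ are smooth points of the curve, so distinct solutions have distinct $\alpha$. Two points of $\widetilde\Gamma^D$ with $\alpha\neq\alpha'$ lie in one fibre exactly when $G(\alpha-\alpha')=v'-v$. These are $D$ independent linear conditions on $G$. The pairs thus form an open subset of an affine bundle over an irreducible variety, which gives (a) of Lemma~\ref{lem_mono}.

For (b), choose general points $\alpha_j\in J$, so that $\psi''(\alpha_1)\neq0$. Take a diagonal $G\in T_0$ with $G_{jj}=-\psi'(\alpha_j)$ for $j=1$ only. This is a fold. At any point, the image of $d\pi$ contains all vectors $(\dot G,\dot G\alpha)$. A nonzero covector annihilating this image therefore has the form
\begin{equation}\label{eq_covector}
(\dot G,\dot b)\mapsto w^T(\dot b-\dot G\alpha),\qquad w\neq0.
\end{equation}
Even up to scale, this covector determines $\alpha$, and hence $v=b-G\alpha$. Over smooth points of the curve, these determine the point of the fibre. Lemma~\ref{lem_mono} now applies.
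\end{proof}

For transcendental $\psi$ we use a geometric property of the affine spaces $\{v=b-G\alpha\}$. They still contain an open set of lines after fewer than $D$ conditions have been imposed on $(G,b)$. The next lemma is the infinitesimal form of this property.

\begin{lemma}\label{lem_lines}
Let $\cT$ be a subspace of codimension less than $D$ in the space of pairs $(\dot G,\dot b)$. For general $\alpha,w\in\C^D$, the map $(\dot G,\dot b)\mapsto(\dot b-\dot G\alpha,\dot Gw)$ takes $\cT$ onto $\C^{2D}$.
\end{lemma}
\begin{proof}
The condition is Zariski open, so one pair $(\alpha,w)$ suffices. If the first component were onto for no $\alpha$, the annihilator of $\cT$ would contain a covector \eqref{eq_covector} for every $\alpha$. This is impossible, because the covector determines $\alpha$ and the annihilator has dimension less than $D$.

Fix $\alpha$ for which the first component is onto. Its kernel is identified with a space of symmetric matrices of codimension less than $D$. If the second component were onto on this kernel for no $w$, then every linear form would divide some nonzero quadratic form in the annihilator of the kernel. A quadratic form has at most two linear factors up to scale. The annihilator would then have dimension at least $D$, a contradiction.
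\end{proof}

\begin{thm}\label{thm_trans}
If $\psi$ is transcendental, every formula for the estimator \eqref{eq_primal} has arity at least $D$.
\end{thm}
\begin{proof}
Let $e\in\{1,2,\dots,\infty\}$ be maximal such that $x$ and the $\psi^{(i)}(x)$, $0\leq i<e$, are algebraically independent over $\C$. Let $z$ collect the functions $z_{ji}=\psi^{(i)}(\alpha_j)$ for $j\leq D$ and $1\leq i<e$. Call a differential field $F\subset\cM$ {\em free} if the entries of $\alpha$ and $z$ are algebraically independent over $F$.

Since $(G,\alpha)$ are local coordinates, $G,\alpha,v,z$ are algebraically independent over $\C$. Replacing $v$ by $b=v+G\alpha$ shows that $\C(t)$ is free. Algebraic extensions of free fields are free, and a free field cannot contain $\alpha$. It therefore suffices to show that, if $F$ is free and $r<D$, the field $FK$ of Lemma~\ref{lem_fields} is free.

Let $E$ be generated over $F$ by $\alpha$ and all $\psi^{(i)}(\alpha_j)$. It is differential by \eqref{eq_deriv}. We claim that
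\begin{equation}\label{eq_claim}
\text{every }p\in E\cap K\text{ is algebraic over }F.
\end{equation}
Given the claim, $F_1=F\cdot(E\cap K)$ is free. By Lemma~\ref{lem_fields}, $E$ and $F_1K=FK$ are linearly disjoint over $F_1$. Hence the monomials in $\alpha,z$ remain linearly independent over $FK$, as required.

\smallskip\noindent{\em The case $e=\infty$.}
Here $p$ is a rational function of $\alpha,z$ over $F$. Apply Lemma~\ref{lem_lines} to $\Delta$ at a general point of $U$. Since $\alpha$ is algebraically independent over $F$, the lemma and \eqref{eq_deriv} show that the vectors $\partial\alpha$, $\partial\in\Delta$, span $E^D$. Suppose that $p$ depends on some $z_{ji}$, with $i$ maximal. The coefficient of $z_{j,i+1}$ in $\partial p$ is $(\partial p/\partial z_{ji})\,\partial\alpha_j$. It is nonzero for some $\partial\in\Delta$, which contradicts $p\in K$. So $p\in F(\alpha)$, and
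\[
0=\partial^Fp+(\nabla_\alpha p)^T\bigl(G+\diag(z_{j1})\bigr)^{-1}\bigl(\partial b-(\partial G)\alpha\bigr),
\]
where $\partial^F$ acts on the coefficients of $p$. Scaling the indeterminates $z_{j1}$ to infinity shows that both terms vanish. Hence $\nabla_\alpha p=0$ and $p\in F$.

\smallskip\noindent{\em The case $e<\infty$.}
Now $\psi^{(e)}$ is algebraic over $\C(x,\psi,\dots,\psi^{(e-1)})$, and all higher derivatives are rational in $x,\psi,\dots,\psi^{(e)}$. Regard $\zeta=(\alpha,v,z)$ as independent coordinates on $\C^{(e+1)D}$, and write $\zeta(t)$ for their values at the estimator. Fix a general point $t_0\in U$. Near $\zeta(t_0)$, the differential equation of $\psi$ in the $j$th block reads $\psi^{(e)}=g_j(\zeta)$, where $g_j$ is holomorphic and a simple root of a polynomial equation. These equations define commuting vector fields $\tau_1,\dots,\tau_D$ with $\tau_j\alpha_j=1$. Let $I(\zeta)\in\C^{eD}$ be a local submersion whose fibres are their joint orbits.

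Put $V_t=\{\zeta:v=b-G\alpha\}$ and $\cV=\{(t,\zeta):\zeta\in V_t\}$. Since $H$ is invertible, $V_t$ is transversal to the orbits. Thus $\cV$ has two local coordinate systems, $(t,\alpha,z)$ and $(t,I)$, and $I(\zeta(t))$ is constant. The lift of $\partial\in\Delta$ to $\cV$ that keeps $I$ fixed is
\[
\widehat\partial=\partial+\sum_j\bigl[H^{-1}(\partial b-(\partial G)\alpha)\bigr]_j\,\tau_j,
\qquad H=G+\diag(\tau_jv_j).
\]
Write $p(t)=P(t,\zeta(t))$, where $P$ is rational in $\zeta$ and the $g_j$, with coefficients in $F$. It is holomorphic near $(t_0,\zeta(t_0))$. The function $\widehat\partial P$ on $\cV$ is algebraic over $F(\alpha,z)$ and vanishes at $\zeta=\zeta(t)$. It must vanish identically. Otherwise, clearing denominators in its minimal polynomial gives a nonzero constant term in $F[\alpha,z]$ that vanishes at $\zeta(t)$, contrary to freeness.

Let $\cL$ be the local level set of $(u_1,\dots,u_r)$ through $t_0$. It has codimension less than $D$, and its tangent spaces are spanned by $\Delta$. We have just shown that, for $t\in\cL$, the function $P$ depends only on $I$. So there is a holomorphic function $\widetilde P(\zeta)$, constant on orbits, with
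\[
\widetilde P(\zeta)=P(t,\zeta)\qquad\text{for all }t\in\cL\text{ and }\zeta\in V_t .
\]
In particular, $\widetilde P$ is algebraic on every line contained in one of these $V_t$.

By Lemma~\ref{lem_lines}, the map $(t,\alpha,w)\mapsto(\alpha,\,b-G\alpha,\,w,\,-Gw)$ on $\cL\times\C^{2D}$ is a submersion at some point with $t=t_0$ and $\alpha$ arbitrarily close to $\alpha(t_0)$. Hence there are an open set of points and an open set of directions in $(\alpha,v)$-space such that each resulting line lies in $\{v=b-G\alpha\}$ for some $t\in\cL$. Take $2D$ independent directions from this set, together with the $z$-directions, as coordinate axes. On a small polydisc, $\widetilde P$ is algebraic in each of these coordinates. By (BM) and analytic continuation, $\widetilde P$ is algebraic.

Finally, $\widetilde P-p(t_0)$ vanishes on the orbit of $\zeta(t_0)$. This orbit is a product of curves $(x,\psi(x),\dots,\psi^{(e-1)}(x))$, so it is Zariski dense. The constant term of the minimal polynomial again shows that $\widetilde P$ equals $p(t_0)$ identically. Thus $P(t_0,\cdot)$ is constant on $V_{t_0}$. The same argument applies at all points near $t_0$, so $P$ on $\cV$ is a function of $t$ alone. Being algebraic over $F(\alpha,z)$, it is algebraic over $F$. This proves \eqref{eq_claim}.
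\end{proof}

\begin{cor}\label{cor_primal}
For $D\geq3$, the estimator \eqref{eq_primal} has an elementary formula if and only if $f$ is a polynomial of degree at most two on $J$. For $D\geq2$ and $k>1$, the primal bridge estimator has an elementary formula if and only if $k=2$, or $D=2$ and $k\in\{3/2,3\}$.
\end{cor}
\begin{proof}
An elementary formula has arity at most one, so Theorem~\ref{thm_trans} forces $\psi$ to be algebraic. If $m=1$, equation \eqref{eq_primal} is linear. Otherwise Theorem~\ref{thm_alg} and Lemma~\ref{lem_ritt} exclude $m^D\geq5$, while equations of degree at most four are solvable by radicals. For $\theta=p/q$ in lowest terms, the curve $v^q=x^p$ has degree $\max(p,q)$.
\end{proof}

\noindent{\bf Remark 1:} The proofs do not use convexity, so they also apply to the analytic branches of stationary points for $0<k<1$. They cover a non-quadratic loss with a ridge penalty as well. If $M\leq D$ and $\ell$ is analytic with $\ell''>0$, minimizing $\sum_i\ell(y_i-x_i^T\alpha)+\lambda\|\alpha\|^2/2$ leads to \eqref{eq_primal} in the $M$ unknowns $\ell'(y_i-x_i^T\alpha)$, with $\psi=(\ell')^{-1}$, $G=XX^T/\lambda$ and $b=y$.

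\subsection{Bridge regression in dual form}

For $M=1$ the solution is proportional to the vector with entries $\operatorname{sgn}(X_{1j})|X_{1j}|^{1/\theta}$. We therefore assume $2\leq M<D$. Put
\[
A=\ker X,\qquad L=\{\alpha:X\alpha\in\C y\},\qquad A'=L^\perp .
\]
The spaces $A$ and $A'$ are orthogonal, of dimensions $a=D-M\geq1$ and $a'=M-1\geq1$. Up to the scale of $\alpha$, which $X\alpha=y$ fixes rationally, the conditions \eqref{eq_dual} say that $v\perp A$ and $\alpha\perp A'$.

\begin{thm}\label{thm_dual}
Let $2\leq M<D$ and $k-1=p/q\neq1$, with $p,q$ coprime positive integers. For the dual bridge estimator, $\C(t,\alpha)$ has degree $N=p^{D-M}q^{M-1}$ over $\C(t)$, with Galois group $S_N$.
\end{thm}
\begin{proof}
Let $T$ be the flag variety of orthogonal pairs $(A,A')$, of dimension $D-1+aa'$. The field $\C(t)$ is obtained from its function field by adjoining the scale of $y$, so we may work over $T$. For $s\in\mathbb{P}^{D-1}$ write $\alpha=s^q$ and $v=s^p$ elementwise. Let $\cV\subset\mathbb{P}^{D-1}\times T$ be defined by the $D-1$ equations $v\perp A$, $\alpha\perp A'$, and let $\pi$ be the projection to $T$.

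\smallskip\noindent{\em The degree.}
If $\alpha^Tv\neq0$, then $A$ is any $a$-dimensional subspace of $v^\perp$ and $L=A+\C\alpha$. This part of $\cV$ is a Grassmann bundle of dimension $\dim T$. Over a point $s$ with $\alpha^Tv=0$, the flags with $\alpha\notin A$ have dimension at most $aa'$, and those with $\alpha\in A$ have dimension $(a-1)a'+a'=aa'$. This part of $\cV$ has dimension less than $\dim T$ and so contains no component. Hence $\cV$ is irreducible. The subset $\Sigma$ where $\alpha\in A$ and $v\in A'$ has one dimension fewer still, so it has codimension two.

A combination of the equations has the form $\mu^Tv+\mu'^T\alpha$, with $\mu\in A$ and $\mu'\in A'$. Move the flag by $I+\varepsilon R$ on $A$ and $I-\varepsilon R^T$ on $A'$. The derivative is $\operatorname{tr}(R\Lambda)$, where
\[
\Lambda=\mu v^T-\alpha\mu'^T .
\]
Outside $\Sigma$, $\Lambda\neq0$ whenever $(\mu,\mu')\neq0$. So the equations are independent there and $\cV$ is smooth. By the theorems of Sard and B\'ezout, $\pi$ has degree $p^aq^{a'}$. The covectors annihilating the image of $d\pi$ are those $\Lambda$ for which the derivative of the combination in $s$ vanishes. This requires
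\begin{equation}\label{eq_crit}
\theta\mu_jv_j+\mu'_j\alpha_j=0\qquad(j\leq D).
\end{equation}

\smallskip\noindent{\em Pairs.}
All solutions in a general fibre have nonzero coordinates and satisfy $\alpha^Tv\neq0$. Let $s\neq s'$ be two of them. Since $p$ and $q$ are coprime, we cannot have both $\alpha'\propto\alpha$ and $v'\propto v$. If one of these holds, there are finitely many $s'$ for each $s$, and each imposes a nontrivial condition on $A\subset v^\perp$. Such pairs do not dominate $T$. In particular, the direction of $\alpha$ separates the points of a general fibre.

For the remaining pairs, put $\nu=(\alpha'^Tv)\alpha-(\alpha^Tv)\alpha'\neq0$. The condition on the flag is $\nu\in A\subset v^\perp\cap v'^\perp$. These pairs thus form a Grassmann bundle over an open subset of the hypersurface $\nu^Tv'=0$. With $s'_j=s_jx_j$ and $\omega_j=s_j^{p+q}$, its equation is
\[
\sum_{i<j}c_{ij}\,\omega_i\omega_j=0,\qquad c_{ij}=(x_i^p-x_j^p)(x_i^q-x_j^q).
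\]
The left side is $s_1^{p+q}P+Q$, where $P=\sum_{j>1}c_{1j}\omega_j$ and $Q\neq0$ does not involve $s_1$. Over $\C(x)$, the polynomial $P$ is squarefree in $s$ because $D\geq3$. It is coprime to $Q$, because a nonzero quadratic multiple of the linear form $P(\omega)$ contains some $\omega_j^2$. Eisenstein's criterion for the reversed polynomial, at a prime factor of $P$, gives irreducibility over $\C(x)$. The $c_{ij}$ have no common factor, so the hypersurface is irreducible. This proves (a) of Lemma~\ref{lem_mono}.

\smallskip\noindent{\em A fold.}
Choose distinct nonzero $z_1,\dots,z_D$ and a general $\omega$ with $\sum\omega_jz_j=\sum\omega_jz_j^2=0$. By Vandermonde determinants, each $\omega_j$, $\sum\omega_j$ and $\sum\omega_jz_j^3$ are nonzero. Take $s$ with $s^{p+q}=\omega$ and put $\mu=\alpha z$. The form $\diag(v/\alpha)$ is nondegenerate on $v^\perp$ since $\alpha^Tv\neq0$, and $\mu\in v^\perp$ is isotropic for it. As $a\leq D-2$, we can choose $A\subset v^\perp$ on which this form has kernel $\C\mu$. Solutions near $s$ are the critical points of a branch of $\sum\alpha_j^k/k$ on $\alpha+A$. The Hessian has kernel $\C\mu$, and the third derivative along $\mu$ is $\theta(\theta-1)\sum\omega_jz_j^3\neq0$. So this point is a fold.

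At every critical point near it, \eqref{eq_crit} gives $\mu'=-\theta\mu v/\alpha$, so $\mu_j\mu'_j\neq0$ for some $j$. Since $\alpha\notin A$ and $v\notin A'$, the matrix $\Lambda$ has rank two. Its column space meets $A$ in $\C\mu$, and its row space meets $A'$ in $\C\mu'$. Suppose that another point of the fibre has the same covector. After rescaling its vectors $\tilde\alpha$ and $\tilde v$, we get $\Lambda=\mu\tilde v^T-\tilde\alpha\mu'^T$, and \eqref{eq_crit} holds for $\tilde\alpha,\tilde v$. The first identity gives $\tilde v=v+c\mu'$ and $\tilde\alpha=\alpha+c\mu$ for a scalar $c$. The second gives $c(1+\theta)\mu_j\mu'_j=0$. Hence $c=0$ and the two points coincide. This proves (b).
\end{proof}

\subsection{The exact number of variables}

For power penalties, Theorem~\ref{thm_trans} can be sharpened and extended to the dual form. Let $\cE$ be as in Lemma~\ref{lem_fields} and algebraically closed. Let $\theta\in C\setminus\Q$, and let $x,w\in\cE^d$ have nonzero entries with
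\begin{equation}\label{eq_power}
\partial_iw/w=\theta\,\partial_ix/x\qquad(i\leq n).
\end{equation}
Assume that $(x,w)$ lies in a $d$-dimensional affine space $W$ defined over $C(t)$. Assume also that there is a matrix $B$ over $\cE$ such that
\begin{align}
&\dot x/x=B\,(\dot w/w-\theta\dot x/x)&&\text{for every direction $(\dot x,\dot w)$ of $W$},\label{eq_B}\\
&c^TBc'\notin C&&\text{for all nonzero $c,c'\in C^d$}.\label{eq_H}
\end{align}
Part (a) below adapts the argument of Ax \cite{Ax}. It says that a differential field either contains $(x,w)$ or yields no new algebraic relation for it.

\begin{lemma}\label{lem_rigid}
Let $F$ be an algebraically closed differential subfield, and let $\Delta,K$ be as in Lemma~\ref{lem_fields}.
\begin{enumerate}
\item[(a)] The transcendence degree of $F(x,w)$ over $F$ is $0$ or $d$.
\item[(b)] If $x,w$ are algebraic over $FK$, then $\partial x_j/x_j\in F$ for all $\partial\in\Delta$ and all $j$.
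\end{enumerate}
\end{lemma}
\begin{proof}
For a derivation $\xi$ that vanishes on $F$, put $\eta(\xi)=\xi w/w-\theta\,\xi x/x$. If $\partial$ is an $F$-linear combination of the $\partial_i$, then $[\partial,\xi]$ also vanishes on $F$, and \eqref{eq_power} gives
\begin{equation}\label{eq_flat}
\partial\,\eta(\xi)=\eta([\partial,\xi]).
\end{equation}

(a) Let $\mathcal{P}\subset\cE^d$ be the space of all $\eta(\xi)$. The vector $(\xi x,\xi w)$ is a direction of $W$, so $\xi x/x=B\eta(\xi)$. Hence $\dim\mathcal{P}$ is the transcendence degree in question. By \eqref{eq_flat}, $\mathcal{P}$ is stable under the $\partial_i$, so its reduced echelon basis is constant.

Suppose that $0<\dim\mathcal{P}<d$. Choose nonzero constant vectors $c'\in\mathcal{P}$ and $c\perp\mathcal{P}$. Write $(c,-\theta c)$ as a combination of nonzero integer vectors with coefficients that are linearly independent over $\Q$. Since $c^T\eta(\xi)=0$ for all $\xi$, (AR) gives a nonzero integer vector $(\beta,\gamma)$ with $\prod_jw_j^{\beta_j}x_j^{\gamma_j}\in F$. Taking the logarithmic derivative along a $\xi$ with $\eta(\xi)=c'$ yields
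\[
(\gamma+\theta\beta)^TBc'=-\beta^Tc'\in C .
\]
Here $\gamma+\theta\beta\neq0$ because $\theta\notin\Q$. This contradicts \eqref{eq_H}.

(b) Put $K_0=F\cap K$, and let $E$ be the algebraic closure of $FK$. By Lemma~\ref{lem_fields}, $F$ and $K$ are linearly disjoint over $K_0$. A transcendence basis of $K/K_0$ is thus one of $E/F$. Let $\xi$ range over the partial derivatives with respect to this basis. They vanish on $F$ and preserve $K$, so they commute with every $\partial\in\Delta$ on $E$. By \eqref{eq_flat}, $\eta(\xi)\in K^d$.

Let $\sigma$ be an automorphism of $E$ that fixes $K$ pointwise and maps $F$ onto $F$. It commutes with each $\xi$ and fixes $\eta(\xi)$. Therefore
\[
d\log(\sigma w_j/w_j)-\theta\,d\log(\sigma x_j/x_j)=0\quad\text{in }\Omega_{E/F}.
\]
By (AR), $\sigma x_j/x_j\in F$. So every such $\sigma$ fixes $h=\xi x_j/x_j$.

We deduce that $h\in K$. Taking $\sigma$ in the Galois group of $E/FK$ gives $h\in FK$. Thus, for a $K_0$-basis $(\kappa_l)$ of $K$, the family $(\kappa_l,\kappa_lh)$ is dependent over $F$. A shortest relation with one coefficient equal to $1$ is preserved by every $\sigma$. By linear disjointness, every automorphism of $F/K_0$ extends to some $\sigma$, and the fixed field of these automorphisms is $K_0$. The relation therefore has coefficients in $K_0$, and $h\in K$.

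It follows that $\xi(\partial x_j/x_j)=\partial(\xi x_j/x_j)=0$ for all $\xi$. Hence $\partial x_j/x_j\in F$.
\end{proof}

\begin{thm}\label{thm_sharp}
Let $k>1$ be irrational, and let $n$ be as in \eqref{eq_n}.
\begin{enumerate}
\item[(a)] The least arity of a formula for the primal bridge estimator is $n-1$.
\item[(b)] For $2\leq M<D$, the least arity of a formula for the dual bridge estimator is $n-2$ or $n-1$. It is $n-1$ if $3\leq M\leq D-2$.
\end{enumerate}
\end{thm}
\begin{proof}
The primal estimator satisfies $\alpha(c^{\theta-1}G,c^\theta b)=c\,\alpha(G,b)$ for $c>0$, and the dual estimator is homogeneous in $y$. So arity $n-1$ suffices. For the lower bounds, let $\cE$ be the algebraic closure of $\cM$.

\smallskip\noindent{\em The hypotheses in primal form.}
Take $(x,w)=(\alpha,v)$, $d=D$ and $W=\{v=b-G\alpha\}$. Then \eqref{eq_B} holds with $B=-\diag(\alpha)^{-1}H^{-1}\diag(v)$. When $\alpha$ is fixed and $G$ varies, $H^{-1}$ fills an open set of symmetric matrices. This gives \eqref{eq_H}.

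\smallskip\noindent{\em The hypotheses in dual form.}
Take $x=\alpha/\alpha_D$ and $w=v/v_D$, ignoring the last coordinates, so that $d=D-1$. Let $W$ be given by $x\in L$, $w\in A^\perp$ and $x_D=w_D=1$. Identify the space of vectors whose last coordinate is zero with the quotient by $\one=(1,\dots,1)^T$. Put $\omega=\alpha v$ and $\langle z,z'\rangle=\sum_j\omega_jz_jz'_j$. Let $\Pi$ be the orthogonal projector, for this form, onto $S=\diag(\alpha)^{-1}A$. Then $S\perp\one$, $\dot x/x\in S+\cE\one$ and $\dot w/w\perp S$. So \eqref{eq_B} holds with $B=-\Pi/\theta$.

Suppose that $c^T\Pi c'$ is constant, where $c^T\one=0$ and $c'\notin\C\one$. We must show that $c=0$. For real data, $(\omega,S)$ fills an open subset of the connected analytic manifold of pairs with $\omega>0$, $\dim S=a$ and $S\perp\one$. Hence $c^T\Pi c'$ is constant on that manifold. Choose $\omega$ for which
\[
\langle c',c'\rangle\langle\one,\one\rangle-\langle c',\one\rangle^2=\sum_{i<j}\omega_i\omega_j(c'_i-c'_j)^2\neq0 .
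\]
After subtracting a multiple of $\one$, we have $c'\perp\one$ and $\langle c',c'\rangle\neq0$. Let $z,z'\perp\one$ be real and orthonormal. Since $a\leq D-2$, there is a real space $S_0$ of dimension $a-1$ orthogonal to $\one,z,z'$. Comparing $S=S_0+\mathbb{R}z$ with $S=S_0+\mathbb{R}z'$ shows that the quadratic form $(c^Tz)\langle z,c'\rangle$ takes the same value at $z$ and $z'$. It is therefore a multiple of $\langle z,z\rangle$ on $\one^\perp$. Evaluating at a non-isotropic complex $z\in\one^\perp$ orthogonal to $c'$ shows that the multiple is zero. So $c^Tz=0$ on $\one^\perp$, and $c=0$.

\smallskip\noindent{\em The step at which the estimator appears.}
By Lemma~\ref{lem_fields}, a formula of arity $r$ gives a tower of algebraically closed differential fields. It starts at $F_0=\overline{C(t)}$, each step has the form $F\subset\overline{FK}$ with $\dim\Delta\geq n-r$, and the last field contains $x$. The fibres of the projection of $W$ to $x$ have dimension less than $d$, so the last field also contains $w$ by Lemma~\ref{lem_rigid}(a). The first field does not contain both $x$ and $w$. Indeed, the $\partial_i$ span the derivations of $F_0/C$, so \eqref{eq_power} and (AR) would make $x$ constant.

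Consider the first step after which the field contains $x$ and $w$. By Lemma~\ref{lem_rigid}, $(x,w)$ is a generic point of $W$ over $F$, and $\rho=\partial x/x$ has entries in $F$ for every $\partial\in\Delta$. It remains to bound $\dim\Delta$.

In the primal form, apply $\partial$ to $v_j=b_j-\sum_lG_{jl}\alpha_l$ and compare the coefficients of $1,\alpha_1,\dots,\alpha_D$. This gives
\[
\partial b_j=\theta\rho_jb_j,\qquad \partial G_{jl}=(\theta\rho_j-\rho_l)G_{jl}.
\]
Since $G$ is symmetric, $(1+\theta)(\rho_j-\rho_l)=0$. So $\partial$ is determined by $\rho_1$. Hence $\dim\Delta\leq1$ and $r\geq n-1$.

In the dual form, put $\rho_D=0$, and let $\mu\in A$ and $\mu'\in A'$ have entries in $F$. Apply $\partial$ to $\mu^Tw=0$ and $\mu'^Tx=0$. By genericity,
\begin{equation}\label{eq_flag}
\partial\mu+\theta\rho\mu\in A,\qquad \partial\mu'+\rho\mu'\in A'.
\end{equation}
Differentiating $\mu'^T\mu=0$ now gives $(1+\theta)\mu'^T\diag(\rho)\mu=0$, that is, $\diag(\rho)A\subset L$. For $X=[I\ \ Z]$, this says that there are scalars $\kappa_l$ with
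\[
\rho_{M+l}-\rho_i=\kappa_l\,y_i/Z_{il}\qquad(i\leq M,\ l\leq D-M).
\]
If $\kappa_1=0$, then $\rho_1=\dots=\rho_M$. As $M\geq2$, every $\kappa_l$ then vanishes, and $\rho=0$. In that case \eqref{eq_flag} gives $\partial Z=0$ and $\partial y\in Fy$. So the derivations with $\kappa_1=0$ form a space of dimension at most one, and $\dim\Delta\leq2$. If $3\leq M\leq D-2$, the vectors $\one$, $(y_i/Z_{i1})_i$ and $(y_i/Z_{i2})_i$ are linearly independent. This forces $\kappa_1=0$, so $\dim\Delta\leq1$.
\end{proof}

\begin{cor}\label{cor_dual}
Let $k>1$ and $2\leq M<D$. The dual bridge estimator has an elementary formula if and only if $k-1=p/q$ in lowest terms with $p^{D-M}q^{M-1}\leq4$.
\end{cor}
\begin{proof}
Irrational $k$ is excluded by Theorem~\ref{thm_sharp}, since $n-2\geq2$. The case $k=2$ is linear. For other rational $k$, use Theorem~\ref{thm_dual}, Lemma~\ref{lem_ritt} and the solvability of $S_N$ for $N\leq4$.
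\end{proof}

The bounds for irrational exponents also constrain rational ones.

\begin{thm}\label{thm_finite}
Fix $M$, $D$ as in Theorem~\ref{thm_sharp}, and a length $s$. Only finitely many real $k>1$ admit a formula with at most $s$ terms, polynomials of degree at most $s$ in (ii), and arity below the lower bound of that theorem. The constants and the functions $g$ may depend on $k$ in any way.
\end{thm}
\begin{proof}
Otherwise, infinitely many exponents have formulas with the same sequence of step types and arguments. Take a nonprincipal ultraproduct of their fields $\cE$. It is algebraically closed, has characteristic zero, and carries commuting derivations with $\partial_it_j=\delta_{ij}$. The exponents define a constant $\theta$, which is not in $\Q$ because they are distinct.

Conditions \eqref{eq_power}--\eqref{eq_H} were verified without using irrationality. They are first-order statements, as are the linear equations defining $W$ and the fact that $x$ is not constant. Each step of the formula is also described by a first-order statement. For (iii), it says that the gradient of the new term lies in the span of the gradients of its arguments. By \L o\'s's theorem, all these statements hold in the ultraproduct. The last part of the proof of Theorem~\ref{thm_sharp} uses nothing else, and gives a contradiction.
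\end{proof}

\noindent{\bf Remark 2:} A reweighted least squares step with an elementwise weight rule has arity one. A scalar proximal step has arity two. An exact line search for the primal bridge objective is a function of $2D+2$ numbers, which is less than $n-1$ for $D\geq4$. Hence, for such $D$ and irrational $k$, no finite sequence of these steps, with analytic rules, gives the bridge estimator on an open set of data.

\section{Case Studies}\label{sec_cases}

In this section, we apply the results to the solutions and problem sizes considered in \cite{Toh}.

\subsection{Over-determined system}

The primal expression in \cite[Theorem~1]{Toh} has $\alpha$ on both sides and is a rearrangement of \eqref{eq_primal}. For $D\geq3$, $k>1$ and $k\neq2$, Corollary~\ref{cor_primal} shows that no fixed number of its iterations, started from the ridge estimator, is exact on an open set. The prostate cancer example has $D=9$. For general data of that size, the estimator has degree $512$ at $k=1.5$ and degree $20^9$ at $k=1.05$. By Lemma~\ref{lem_ritt}, solving polynomial equations of smaller degree does not help.

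\subsection{Under-determined system}

The dual expression in \cite[Theorem~2]{Toh} is, with elementwise powers,
\[
\hat\alpha=\operatorname{sgn}(u)\,\bigl|X^T(XX^T)^{-1}Xu^{\theta}\bigr|^{1/\theta},
\qquad u=Y(XY)^{-1}y,\qquad Y=|X^T|^{1/\theta}.
\]
Its derivation assumes that the minimizer lies in the column space of $Y$, which need not hold. For example, let
\[
k=\tfrac32,\qquad X=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\qquad y=\begin{pmatrix}5\\5\end{pmatrix}.
\]
The minimizer is $(1,1,4)^T$, since it is feasible and its elementwise square root lies in the row space of $X$. The expression above gives $u=\frac53(1,1,2)^T$ and
\[
\hat\alpha=\frac{5(3+2\sqrt2)}{27}\,(1,1,4)^T\approx1.079\,(1,1,4)^T,
\]
which violates $X\alpha=y$. It should therefore be regarded as an approximation. Corollary~\ref{cor_dual} shows that no elementary correction can make it exact in general. For general data of the size of the XOR example in \cite{Toh}, namely $M=4$ and $D=10$, the Galois group is $S_8$ at $k=1.5$ and $S_{8000}$ at $k=1.05$.

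\section{Conclusion}

Among analytic separable penalties, the explicit solvability of ridge regression is confined to the quadratic as soon as there are three coefficients. For bridge regression, we have listed the elementary cases in primal and dual form. For irrational exponents, any formula must contain a special function of nearly as many variables as the problem itself.

One case remains open. For a fixed rational $k$, we exclude elementary formulas, but not formulas of unrestricted length that use arithmetic and arbitrary functions of one variable. Excluding these would show that the general polynomial of some degree cannot be solved by algebraic functions of one variable. To our knowledge, this algebraic form of Hilbert's thirteenth problem \cite{Farb} is unresolved.

\end{document}
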